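# On the Price of Training Once in Multiclass Classification with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a surrogate loss must learn if one trained model is to remain Bayes-optimal when the rejection cost changes. For $K$ classes, Ni et al. achieved this by estimating all class probabilities and thresholding the largest. We show that their solution is optimal among convex real-analytic losses whenever $K\ge3$. First, we prove that handling an interval of costs by moving thresholds requires $K$ analytic rejectors, although one suffices in the binary case. Next, we allow arbitrary post-processing and prove that the model still needs $K-1$ outputs and must recover the whole class probability vector almost everywhere. Both bounds are exact and hold however short the interval is. Finally, we construct losses showing that the two numbers drop to $1$ and $2$ for every finite set of costs, and that analyticity cannot be weakened to infinite differentiability.

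## 1 Introduction

A classifier with a reject option may decline to predict and pay a cost $c$ instead [4]. In applications, $c$ is the price of a further test or of an expert's time, and it is often unknown when the model is trained. It is therefore useful to train once and choose $c$ afterwards.

Ni et al. [12] studied two approaches to the problem with $K$ classes and $c<1/2$. In the *classifier-rejector* approach, a real-valued rejector is trained together with the classifier. They found this approach hard to calibrate for $K\ge3$. In the *confidence-based* approach, all class probabilities are estimated and the largest is compared with $1-c$. They proved that this approach is calibrated for several smooth losses, and that it needs no re-training when $c$ changes.

The second approach seems to learn much more than it needs. The optimal decisions for all $c<1/2$ are determined by the majority class, if there is one, and its probability. Moreover, $\lceil\log_2K\rceil$ outputs suffice for a single cost [15].

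We show that no saving is possible for convex real-analytic losses, a class that contains the cross-entropy loss and the one-versus-all logistic, exponential and squared losses. Table 1 gives the exact answer for every nonempty set $\mathcal C\subset(0,1/2)$ of costs that is bounded away from zero. Both entries of its second row are attained by the cross-entropy method of [12].

**Table 1.** Least resources with which an analytic convex loss handles all costs in $\mathcal C$, for $K\ge3$. Each column is minimized separately.

| Set of costs | Number of rejectors | Number of outputs |
|---|---|---|
| finite | $1$ | $2$ |
| infinite | $K$ | $K-1$ |

## 2 Preliminaries

This section fixes the notation and places our results among earlier ones.

### 2.1 Problem setting

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. Let $\Lambda$ be the probability simplex and $\Lambda^\circ$ its relative interior. We write $\eta(x)\in\Lambda$ for the class probability vector, $e_y$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector.

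A decision is a class $y$, with pointwise 0-1-$c$ risk $1-\eta_y$, or the rejection $\bot$, with risk $c\in(0,1/2)$. The unique optimal decision is $y$ if $\eta_y>1-c$, and $\bot$ if $\max_y\eta_y<1-c$. If $\eta_y=1-c$, both are optimal.

A surrogate loss with $d$ *outputs* is a function $\mathcal L(u;y)$ of $u\in\mathbb R^d$ and $y\in\mathcal Y$. Its pointwise risk is
$$W(u;\eta)=\sum_y\eta_y\,\mathcal L(u;y).$$

**Definition 1 (Analytic convex loss).** We call $\mathcal L$ *analytic convex* if each $\mathcal L(\cdot;y)$ is convex, real-analytic and bounded below on $\mathbb R^d$, and $W(\cdot;\eta)$ has a minimizer for every $\eta\in\Lambda^\circ$. We denote the minimizer of least norm by $u^\dagger(\eta)$.

No symmetry or strict convexity is assumed. Besides the losses named above, the class contains the logistic and exponential additive pairwise comparison losses of [12]. It does not contain the hinge or squared hinge loss.

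### 2.2 Calibration

**Definition 2 (Calibration for a set of costs).** A loss is *calibrated at $c$* if there is a link $\psi_c:\mathbb R^d\to\mathcal Y\cup\{\bot\}$ such that, for all $\eta\in\Lambda$,
$$\inf\{W(u;\eta):\psi_c(u)\text{ is not optimal for }\eta\}>\inf_uW(u;\eta).$$
It *serves* $\mathcal C$ if it is calibrated at every $c\in\mathcal C$.

The link may depend on $c$ in any way, but the loss is fixed. The next definition describes rejection by adjustable thresholds.

**Definition 3 (Rejection calibration for a set of costs).** Real-analytic functions $r_1,\dots,r_m:\mathbb R^d\to\mathbb R$ are *rejectors for $\mathcal L$ on $\mathcal C$* if the following holds. For every $c\in\mathcal C$, there are thresholds $\theta_{j,c}$ and a function $B_c$ such that
$$B_c\Big(\big(\operatorname{sign}[r_j(u^\dagger(\eta))-\theta_{j,c}]\big)_{j\le m}\Big)=\operatorname{sign}\big[\max_y\eta_y-(1-c)\big]$$
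for all $\eta\in\Lambda^\circ$ at which the right-hand side is nonzero.

In the classifier-rejector approach, $u=(r,g)$ consists of a rejector and class scores, so $m=1$ and $r_1(u)=r$. The confidence-based rule of [12] has $m=K$, where $r_y$ is the estimate of $\eta_y$.

### 2.3 Related work

#### 2.3.1 Calibrated losses

Yuan and Wegkamp [16] analyzed cost-independent convex losses for two classes, and Ni et al. [12] extended this analysis to many classes. Ramaswamy et al. [15] gave a piecewise linear loss with $\lceil\log_2K\rceil$ outputs. Charoenphakdee et al. [3] designed losses specifically to avoid class probability estimation. Mozannar and Sontag [11] and Cao et al. [2] treated rejection as an additional class. The losses of [2, 3, 11, 15] all depend on the cost.

Mao et al. [9] found calibrated multiclass classifier-rejector losses, answering a question of [12]. Their single-stage losses are built from non-convex or non-smooth classification losses and lie outside Definition 1.

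#### 2.3.2 Lower bounds on the number of outputs

The closest lower bounds are those of Ramaswamy and Agarwal [13] and Finocchiaro et al. [5]. Frongillo and Kash [6] gave related bounds for estimating Bayes risks. The arguments of [5, 13] start from the fact that the distributions sharing a minimizer contain a flat of codimension at most $d$. Khurana et al. [7] developed this description for differentiable losses, and we use it as well.

The bounds of [5, 13] examine one distribution at a time and do not use analyticity. By Proposition 9 below, no bound valid for all smooth convex losses can exceed $2$ for costs in $(0,c_0]$ with $c_0<1/2$. Our additional step is to transport constraints between distant parts of the simplex by analytic continuation, which raises the bound to $K-1$.

## 3 A lower bound for the classifier-rejector approach

We first consider adapting a trained model to a new cost by moving thresholds.

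**Theorem 4 (Number of rejectors for infinitely many costs).** *Let $\mathcal C\subset(0,1/2)$ have a nonzero accumulation point. If an analytic convex loss, with any number of outputs, has $m$ rejectors on $\mathcal C$, then $m\ge K$.*

The proof is in Appendix A.2. The softmax probabilities of the cross-entropy loss attain the bound.

Intuitively, near the boundary between class $y$ and rejection, some rejector has to be a function of $\eta_y$ alone. Analytic continuation makes it a function of $\eta_y$ on the whole simplex, so it cannot play the same role for another class. Thus the maximum over $K$ terms in the rule of [12] cannot be replaced by one analytic score, or even by $K-1$ of them.

**Remark 1.** The assumption $K\ge3$ is necessary. For $K=2$, the exponential classifier-rejector loss discussed in [12], with parameters $\alpha,\beta>0$ and training cost $c_0$, has the optimal rejector
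$$r^\dagger=\frac1{\alpha+\beta}\log\frac{c_0\beta}{2\alpha\sqrt{\eta_1\eta_2}}.$$
This is strictly increasing in $\max(\eta_1,\eta_2)$, so one rejector handles every cost.

For finitely many costs, the obstruction disappears.

**Theorem 5 (One rejector for finitely many costs).** *For every finite $\mathcal C\subset(0,1/2)$, there is an analytic convex loss in $(r,g)\in\mathbb R\times\mathbb R^K$ that serves $\mathcal C$ with the following links: predict $\arg\max_yg_y$ if $r>1-c$, and reject otherwise.*

The construction is in Appendix B.1.

## 4 A lower bound for the confidence-based approach

We now allow arbitrary links. Let $J(u)$ be the $(d+1)\times K$ matrix whose $y$-th column is $(\nabla\mathcal L(u;y),1)$. For $\eta\in\Lambda^\circ$, the first-order condition reads
$$u\text{ minimizes }W(\cdot;\eta)\iff J(u)\eta=e_{d+1}.\tag{1}$$

Call a data distribution *rich* if $\eta(x)$ falls with positive probability in every Borel subset of $\Lambda^\circ$ of positive Lebesgue measure. Gaussian classes with a common nonsingular covariance and affinely independent means are an example.

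**Theorem 6 (Dichotomy for analytic convex losses).** *Every analytic convex loss satisfies one of the following.*

1. *It has $d\ge K-1$ outputs and recovers the class probabilities: outside a relatively closed null subset of $\Lambda^\circ$,*
$$\eta=J(u^\dagger(\eta))^+e_{d+1},$$
*where $^+$ denotes the pseudoinverse.*
2. *There is a set $\mathcal E\subset(0,1/2)$, with no nonzero accumulation point, such that the loss is not calibrated at any $c\notin\mathcal E$. Moreover, for every such $c$ and every rich distribution,*
$$\inf_{\psi\ \mathrm{measurable}}\Delta R_{0\text{-}1\text{-}c}\big(\psi\circ u^\dagger\circ\eta\big)>0,$$
*where $\Delta R_{0\text{-}1\text{-}c}$ is the excess over the Bayes risk.*

The proof is in Appendix A.3. The first alternative is an almost-everywhere form of the strictly proper composite property used in [12]. Under the second, the exact minimizer of the surrogate risk has lost information that is needed at all but countably many costs. No link can restore it, even one chosen with full knowledge of the distribution.

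**Theorem 7 (Exact number of outputs).** *The least number of outputs of an analytic convex loss that serves $\mathcal C\subset(0,1/2)$ is*

- *$K-1$, if $\mathcal C$ has a nonzero accumulation point;*
- *$2$, if $\mathcal C$ is finite and nonempty.*

In the first case, the lower bound follows from Theorem 6. The upper bound is attained by the cross-entropy loss with $g_K=0$, which satisfies $\frac12\Delta R_{0\text{-}1\text{-}c}^2\le\Delta R_{\mathrm{CE}}$ for every $c<1/2$ and every distribution [12, Theorem 8]. The second case is proved in Appendix B.3.

The lower bound extends to other misclassification costs. Suppose that each prediction $t$ in a finite set has pointwise risk $a_t^\top\eta$, where $a_t\in\mathbb R^K$, and that rejection costs $c$. Calibration is defined as before.

**Corollary 8 (General target losses).** *Let $I$ be an open interval of costs. Assume that each $t$ is the unique best prediction at some $\eta\in\Lambda^\circ$ with $a_t^\top\eta\in I$. Then the least number of outputs of an analytic convex loss that serves $I$ is*
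$$\dim\operatorname{span}\big(\{\mathbf 1\}\cup\{a_t\}_t\big)-1.$$

The proof is in Appendix A.4. The upper bound is the low-rank least-squares construction of [14], which is therefore optimal in this setting.

## 5 Examples outside the class

The bound $K-1$ fails if we drop analyticity, the existence of minimizers, or convexity.

**Proposition 9 (Necessity of the assumptions).** *For every $K\ge3$ and $c_0\in(0,1/2)$, the interval $(0,c_0]$ is served by each of the following:*

1. *a strictly convex, coercive $C^\infty$ loss with two outputs;*
2. *a convex real-analytic loss with three outputs, whose risk need not attain its infimum;*
3. *a non-convex real-analytic loss with two outputs, whose risk attains its infimum.*

The examples are given in Appendix B.4.

## 6 Conclusion

An analytic convex loss that is calibrated on an interval of rejection costs must estimate all class probabilities. It needs $K-1$ outputs and $K$ rejectors, as in the cross-entropy method of Ni et al.

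These results concern exact calibration. The positive excess risk in Theorem 6 has no lower bound that is uniform over losses, since Theorem 7 can be applied to a fine grid of costs. The only cost sets that we leave unclassified are infinite sequences converging to zero.

## References

[1] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.

[2] Y. Cao et al. Generalizing consistent multi-class classification with rejection to be compatible with arbitrary losses. *NeurIPS*, 2022.

[3] N. Charoenphakdee, Z. Cui, Y. Zhang, and M. Sugiyama. Classification with rejection based on cost-sensitive classification. *ICML*, 2021.

[4] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[5] J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

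[6] R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.

[7] D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

[8] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS notes, 1965.

[9] A. Mao, M. Mohri, and Y. Zhong. Predictor-rejector multi-class abstention: Theoretical analysis and algorithms. *ALT*, 2024.

[10] J. Milnor. *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.

[11] H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.

[12] C. Ni, N. Charoenphakdee, J. Honda, and M. Sugiyama. On the calibration of multiclass classification with rejection. *NeurIPS*, 2019.

[13] H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[14] H. Ramaswamy, S. Agarwal, and A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NeurIPS*, 2013.

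[15] H. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electron. J. Stat.*, 2018.

[16] M. Yuan and M. Wegkamp. Classification methods with reject option based on convex risk minimization. *JMLR*, 2010.

## A Proofs of the lower bounds

We use two standard facts from real-analytic geometry [1, 8].

- **Curve selection.** Let $S$ be defined in an open set $\Omega\subseteq\mathbb R^n$ by finitely many analytic equations and strict inequalities, and let $p\in\overline S\cap\Omega$. Then there is an analytic arc $\gamma:(-\delta,\delta)\to\Omega$ with $\gamma(0)=p$ and $\gamma((0,\delta))\subseteq S$.
- **Stratification.** The zero set of an analytic map on an open subset of $\mathbb R^n$ is a countable union of analytic submanifolds.

### A.1 An identity principle for minimizers

Throughout Appendix A, $\mathcal L$ is analytic convex. Let $V_0$ be the subspace of directions along which every $\mathcal L(\cdot;y)$ is invariant.

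**Lemma 10.** *For $\eta\in\Lambda^\circ$, the only stationary point of $W(\cdot;\eta)$ in $V_0^\perp$ is $u^\dagger(\eta)$. The map $u^\dagger$ is continuous.*

*Proof.* Stationary points are minimizers by convexity. Suppose that $u$ and $u+v$ are minimizers. Since all $\eta_y$ are positive, each $\mathcal L(\cdot;y)$ is affine on the segment between them. It is then affine on the whole line by analyticity, and constant there because it is bounded below. A finite convex function that is constant on a line is constant on every parallel line. Hence $v\in V_0$, which proves the first claim.

Take any sphere in $V_0^\perp$ centered at $u^\dagger(\eta)$. The minimum of $W(\cdot;\eta)$ on it exceeds the value at the center. This remains true for $\eta'$ near $\eta$, so convexity places $u^\dagger(\eta')$ inside the sphere. ∎

Restricting to $V_0^\perp$ does not increase $d$ or change the row space of $J$. We therefore assume $V_0=\{0\}$. The graph of $u^\dagger$ is then exactly the zero set of the analytic map $\nabla_uW$ on $\Lambda^\circ\times\mathbb R^d$.

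The map $u^\dagger$ itself need not be analytic, because the Hessian may be singular. The next lemma handles this. It is a form of the classical fact that the half-branches of a real curve come in pairs (cf. [10, §3]).

**Lemma 11 (Identity principle).** *Let $I$ be an open interval. Let $w:I\to\mathbb R^n$ be continuous, and let its graph be the zero set of an analytic map $G$ on $I\times\mathbb R^n$. If $F:\mathbb R^n\to\mathbb R$ is analytic and the zeros of $F\circ w$ accumulate in $I$, then $F\circ w\equiv0$.*

*Proof.* It suffices to show that $F\circ w$ vanishes in a neighborhood of each accumulation point of its zeros. The set of these points is then nonempty, open and closed in $I$.

Take the accumulation point to be $0$, and let
$$X=\{(t,z):G(t,z)=0,\ F(z)=0\}.$$
Curve selection, applied to $X\cap\{t^2>0\}$, gives an analytic arc $(t(s),z(s))$ through $(0,w(0))$ that lies in this set for small $s>0$. By analyticity, the arc lies in $X$ for small negative $s$ too.

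Write $t(s)=\pm s^pk(s)$ with $p\ge1$ and $k(0)>0$. Using $s\,k(s)^{1/p}$ as the parameter, we may assume $t(s)=\pm s^p$. Among all analytic arcs in $X$ of this form, choose one with the least $p$.

Suppose that $p$ is even. Since $X$ lies in the graph of $w$, we have $z(s)=w(t(s))=z(-s)$. Thus $z(s)=\tilde z(s^2)$ with $\tilde z$ analytic near $0$. The arc $(\pm s^{p/2},\tilde z(s))$ lies in $X$ for small $s\ge0$, and hence for all small $s$. This contradicts the minimality of $p$.

So $p$ is odd, $t(s)$ covers a neighborhood of $0$, and $F\circ w$ vanishes there. ∎

For a nonconstant vector $a\in\mathbb R^K$, put $I_a=(\min_ya_y,\max_ya_y)$. For $q\in I_a$, define the nonempty slice
$$Z(a,q)=\{\eta\in\Lambda^\circ:a^\top\eta=q\}.$$

**Lemma 12.** *Let $F:\mathbb R^d\to\mathbb R$ be analytic and $f=F\circ u^\dagger$.*

- *(a) If $f$ vanishes on a nonempty relatively open subset of a slice, it vanishes on that slice.*
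- *(b) If $f\not\equiv0$, its zero set is closed in $\Lambda^\circ$ and null.*
- *(c) If $f\not\equiv0$, the levels $q$ for which $f$ vanishes on $Z(a,q)$ have no accumulation point in $I_a$.*

*Proof.* By Lemma 11, on the intersection of any line with $\Lambda^\circ$, the function $f$ either vanishes identically or has isolated zeros.

For (a), join a point of the open subset to any other point of the slice. For (b), use continuity and polar coordinates centered at a point where $f\ne0$.

For (c), suppose that the levels accumulate at $q^*\in I_a$. By continuity, there is $\eta$ with $f(\eta)\neq0$ and $a^\top\eta\ne q^*$. On the line joining $\eta$ to a point of $Z(a,q^*)$, the zeros of $f$ accumulate at that point. This forces $f(\eta)=0$, a contradiction. ∎

### A.2 Proof of Theorem 4

Let $f_j=r_j\circ u^\dagger$. Constant functions $f_j$ can be absorbed into $B_c$, so we discard them.

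Fix a class $y$ and a cost $c\in\mathcal C$. Every neighborhood of a point $\eta\in Z(e_y,1-c)$ contains points that must be accepted and points that must be rejected. Hence $f_j(\eta)=\theta_{j,c}$ for some $j$, since otherwise all the signs would be locally constant. The slice is thus covered by the finitely many closed sets $\{f_j=\theta_{j,c}\}$, and one of them has nonempty interior in the slice. By Lemma 12(a), that $f_j$ is constant on the slice.

By the pigeonhole principle, one index $j=j(y)$ has this property for a sequence of distinct costs $c_\nu\to c^*\in(0,1/2]$. We claim that $f_j$ depends only on $\eta_y$.

Fix $\eta^*\in Z(e_y,1-c^*)$, and let $\eta,\eta'\in\Lambda^\circ$ satisfy $\eta_y=\eta'_y\ne1-c^*$. On an open interval containing $[0,1]$, define
$$w(t)=\Big(u^\dagger\big(\eta^*+t(\eta-\eta^*)\big),\ u^\dagger\big(\eta^*+t(\eta'-\eta^*)\big)\Big).$$
The graph of $w$ is cut out by the two stationarity equations. At
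$$t_\nu=\frac{c^*-c_\nu}{\eta_y-(1-c^*)}\longrightarrow0,$$
both arguments of $u^\dagger$ lie in $Z(e_y,1-c_\nu)$. So $F(u,u')=r_j(u)-r_j(u')$ vanishes at $w(t_\nu)$. Lemma 11, evaluated at $t=1$, gives $f_j(\eta)=f_j(\eta')$. The case $\eta_y=\eta_y'=1-c^*$ follows by continuity, which proves the claim.

Now suppose that $j(y)=j(z)=j$ for two classes $y\neq z$. Take any $\eta,\eta'\in\Lambda^\circ$. Since $K\ge3$, there are $\zeta,\zeta'\in\Lambda^\circ$ with $\zeta_y=\eta_y$, $\zeta'_y=\eta'_y$ and a common small value $\zeta_z=\zeta'_z$. Then
$$f_j(\eta)=f_j(\zeta)=f_j(\zeta')=f_j(\eta').$$
So $f_j$ is constant, which we excluded. Therefore $y\mapsto j(y)$ is injective and $m\ge K$. ∎

### A.3 Proof of Theorem 6

Let $\rho$ be the maximum rank of $J(u^\dagger(\eta))$ over $\Lambda^\circ$, and call $\eta$ *regular* if it attains this rank. Define the subspace
$$\mathcal A=\bigcap_{\eta\text{ regular}}\operatorname{rowspace}J(u^\dagger(\eta)).$$
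Then $\mathbf 1\in\mathcal A$ and $\dim\mathcal A\le\rho\le d+1$.

**Proposition 13.** *Let $a\notin\mathcal A$. There is a set $\mathcal E_a\subset I_a$, with no accumulation point in $I_a$, such that the following hold whenever $q\in I_a\setminus\mathcal E_a$ and $U\subseteq\Lambda^\circ$ is an open set meeting $Z(a,q)$.*

- *(a) There are $\eta,\eta'\in U$ with $u^\dagger(\eta)=u^\dagger(\eta')$ and $a^\top\eta<q<a^\top\eta'$.*
- *(b) For every Borel set $S\subseteq\mathbb R^d$, the equivalence $u^\dagger(\eta)\in S\iff a^\top\eta>q$ fails on a subset of $U$ of positive measure.*

*Proof.* Append the row $a^\top$ to $J(u)$, and let $F(u)$ be the sum of the squares of the minors of order $\rho+1$. Then $F(u^\dagger(\eta))\ne0$ exactly when $\eta$ is regular and $a$ lies outside the row space of $J(u^\dagger(\eta))$. Since $a\notin\mathcal A$, we have $F\circ u^\dagger\not\equiv0$. Let $\mathcal E_a$ be the set of levels in Lemma 12(c).

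Fix $q$ and $U$ as in the statement. By Lemma 12(a), $F\circ u^\dagger$ is nonzero on a nonempty relatively open set $Z'\subseteq Z(a,q)\cap U$. For $\eta\in Z'$, the orthogonal projection of $a$ onto $\ker J(u^\dagger(\eta))$ is nonzero. Rescale it to a vector $\xi(\eta)$ with $a^\top\xi(\eta)=1$. Its entries sum to zero. For small $|t|$, condition (1) gives
$$u^\dagger(\eta+t\xi(\eta))=u^\dagger(\eta),\qquad a^\top(\eta+t\xi(\eta))=q+t.\tag{2}$$
This proves (a).

For (b), we first find a part of $Z'$ on which $\xi$ is analytic. By stratification, the graph of $u^\dagger|_{Z'}$ is a countable union of analytic submanifolds. Their projections cover $Z'$, so by Sard's theorem one of the projections is a submersion at some point. Being injective, it is a local diffeomorphism there. Hence $u^\dagger|_{Z'}$ is analytic on a nonempty open subset of $Z'$. The same holds for $\xi$, because $J(u^\dagger(\eta))$ has constant rank on $Z'$.

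On that subset, the map $\Phi(\eta,t)=\eta+t\xi(\eta)$ has an invertible differential at $t=0$, since $\xi$ is transverse to the slice. It therefore maps some product $Z''\times(-\tau,\tau)$ diffeomorphically onto an open subset of $U$. By (2), for $t\ne0$ the equivalence fails at exactly one of $\Phi(\eta,t)$ and $\Phi(\eta,-t)$. The failure set occupies half of the product, so its image has positive measure. ∎

We now prove the theorem.

**Case $\rho=K$.** Here $d\ge K-1$. Apply Lemma 12(b) to $\det(J^\top J)$. Outside a closed null set, $J(u^\dagger(\eta))$ has full column rank, so (1) gives the first alternative.

**Case $\rho<K$.** Some $e_y$ lies outside $\mathcal A$. Let
$$\mathcal E=\{c\in(0,1/2):1-c\in\mathcal E_{e_y}\}.$$
Since $I_{e_y}=(0,1)$, this set has no nonzero accumulation point.

For $c\notin\mathcal E$, apply Proposition 13 with $a=e_y$, $q=1-c$ and $U=\Lambda^\circ$. The decision $y$ is uniquely optimal when $\eta_y>q$ and suboptimal when $\eta_y<q$. Part (a) therefore rules out calibration. Part (b), with $S=\psi^{-1}(y)$, shows that every measurable link is suboptimal on a set of positive measure. Its excess risk is thus positive for every rich distribution.

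Finally, the infimum over links is attained by the Bayes rule for the conditional law of the label given $u^\dagger(\eta(x))$. Hence the infimum is positive. ∎

### A.4 Proof of Corollary 8

Suppose that the loss serves $I$ and that $a_t\notin\mathcal A$. Let $U\subseteq\Lambda^\circ$ be the open set on which $t$ is the unique best prediction. The values of $a_t^\top\eta$ on $U$ include a subinterval of $I$, so one of them is a cost $c\in I\setminus\mathcal E_{a_t}$. Proposition 13(a) gives two points with the same minimizer whose unique optimal decisions are $t$ and $\bot$. This contradicts calibration. Thus $\mathcal A$ contains $\mathbf 1$ and all $a_t$, and the lower bound follows from $\dim\mathcal A\le d+1$.

Conversely, let the rows of a matrix $A$, together with $\mathbf 1$, form a basis of the span. The loss $\|u-Ae_y\|^2$ has the minimizer $A\eta$, and each $a_t^\top\eta$ is an affine function of $A\eta$. The plug-in link is therefore calibrated at every cost. ∎

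## B Constructions

### B.1 Proof of Theorem 5

Let $q_1,\dots,q_k\in(1/2,1)$ be the values of $1-c$ for $c\in\mathcal C$, and let $M(p)=\max_yp_y$. We first find a function $h$, analytic near $\Lambda$, such that
$$\operatorname{sign}[h(p)-q_j]=\operatorname{sign}[M(p)-q_j]\qquad(p\in\Lambda,\ j\le k).\tag{3}$$

Put $Q_j(p)=\prod_y(q_j-p_y)$. The $K-1$ smallest entries of $p$ are at most $1/2$. Hence $q_j-M=Q_jb_j$ on $\Lambda$ for a positive continuous function $b_j$. Approximate $M$ and $b_j$ uniformly on $\Lambda$ by polynomials $\tilde M$ and $\tilde b_j$, with $\tilde b_j>0$ on $\Lambda$. Let $\ell_j$ be the Lagrange basis polynomials at $q_1,\dots,q_k$, and set
$$T(t,p)=t-\tilde M(p)+\sum_j\ell_j(t)\big[Q_j(p)\tilde b_j(p)-q_j+\tilde M(p)\big].$$

The brackets can be made uniformly small. Then, for $p$ near $\Lambda$, we have $T(0,p)<0<T(2,p)$ and $\partial_tT>0$ on $[0,2]$. The unique root $h(p)\in(0,2)$ is analytic by the implicit function theorem. Since $T(q_j,p)=Q_j(p)\tilde b_j(p)$, it satisfies (3).

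Let $p(g)$ be the softmax vector, and define
$$\mathcal L(r,g;y)=-\log p_y(g)+\varepsilon\log\cosh\big(r-h(p(g))\big).$$
Consider a line whose $g$-direction is $v$. Let $\bar v$ and $\sigma^2$ be the mean and variance of $v$ under $p$. Along the line, the first term has second derivative $\sigma^2$, and
$$\dot p_y=p_y(v_y-\bar v),\qquad\ddot p_y=p_y\big((v_y-\bar v)^2-\sigma^2\big).$$
Thus $\|\dot p\|_1^2\le\sigma^2$ and $\|\ddot p\|_1\le2\sigma^2$. It follows that $|(h\circ p)''|\le B\sigma^2$ for a constant $B>0$ depending only on $h$. Since $\log\cosh$ is convex and 1-Lipschitz, the second derivative of $\mathcal L$ is at least $(1-\varepsilon B)\sigma^2$. So $\mathcal L$ is jointly convex for $0<\varepsilon\le1/B$.

The excess pointwise risk is
$$\mathrm{KL}(\eta\,\|\,p)+\varepsilon\log\cosh(r-h(p)).$$
It attains zero for $\eta\in\Lambda^\circ$. For every $\eta\in\Lambda$, minimizing sequences satisfy $p\to\eta$ and $r\to h(\eta)$. Calibration follows from (3) and the uniqueness of the most likely class when $M(\eta)\ge q_j$. ∎

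### B.2 Losses with two outputs

We write $u=(v,r)$. The coordinate $v$ will be a smoothed median of the label. It locates a majority class, as the coordinatewise encoding of [15] does. The coordinate $r$ will then measure the probability of that class.

Fix $q_1\in(1/2,1)$ and let $\gamma=q_1-1/2$. Define
$$\phi_y(v)=\sqrt{\delta^2+(v-y)^2},\qquad s(v)=(\phi'_y(v))_{y\in\mathcal Y},$$
where $\delta>0$ is small enough that $s_y(y+0.1)\ge1-\gamma$. For $q\in[q_1,1)$ and $a=q\mathbf 1-e_y$, we have
$$2a+s(v)\in[\gamma,3]^K\ \text{ if }v\ge y+0.1,\qquad 2a-s(v)\in[\gamma,3]^K\ \text{ if }v\le y-0.1.\tag{4}$$
Indeed, entry $y$ is at least $2q-2+1-\gamma\ge\gamma$, and the other entries are at least $2q-1\ge2\gamma$.

For $\eta\in\Lambda$, let $v_0(\eta)\in[1,K]$ be the zero of the strictly increasing function $s(v)^\top\eta$. If $\eta_y\ge q$, then $a^\top\eta\le0$, and (4) gives $|v_0(\eta)-y|<0.1$.

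**Lemma 14.** *Let $\mathcal L(v,r;y)=\phi_y(v)+\varepsilon h_y(v,r)$ be differentiable, strictly convex and coercive, with $|\partial_vh_y|\le B$. The following hold if $\varepsilon>0$ is small enough in terms of $B$, $\delta$ and $K$.*

- *(a) For all $r$ and $\eta\in\Lambda$, the minimizer of $W(\cdot,r;\eta)$ is within $0.05$ of $v_0(\eta)$.*
- *(b) Let $q=1-c\ge q_1$. Suppose that there are numbers $t_y$ such that, for all $\eta\in\Lambda$ and all $y$, the minimizer $(v^*,r^*)$ of $W(\cdot;\eta)$ satisfies*
$$|v^*-y|\le0.2\ \Longrightarrow\ \operatorname{sign}[r^*-t_y]=\operatorname{sign}[\eta_y-q].$$
*Then $\mathcal L$ is calibrated at $c$.*

*Proof.* The derivative of $s(v)^\top\eta$ is bounded below by a positive constant on $[0,K+1]$, uniformly in $\eta$. Also $|\partial_vW-s(v)^\top\eta|\le\varepsilon B$. This gives (a).

For (b), let the link be $y$ on $R_y=\{|v-y|<0.2,\ r>t_y\}$ and $\bot$ elsewhere. If $\eta_y\ge q$, then $|v^*-y|<0.15$. Near the minimizer, the link is then $y$ or $\bot$, and it is $y$ if $\eta_y>q$. If $\max_y\eta_y<q$, the minimizer lies outside the closure of every $R_y$. In each case the link is optimal in a neighborhood of the unique minimizer. By convexity, this implies calibration. ∎

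### B.3 Proof of Theorem 7 for finite sets

**One output is not enough.** Suppose that $d=1$ and that the loss is calibrated at $c$. For $y=1,2,3$, choose $\eta^{(y)}\in\Lambda^\circ$ with $\eta^{(y)}_y>1-c$. The three minimizers link to different classes, so they are distinct. Say that $u^\dagger(\eta^{(2)})$ is the middle one. By continuity, $u^\dagger$ takes this value on the segment from $\eta^{(1)}$ to $\eta^{(3)}$. Class $2$ is suboptimal on that segment, a contradiction.

**Two outputs are enough.** Let $q_1<\dots<q_k$ be the values of $1-c$, and let $n=Kk$. Index the pairs $(y,j)$ by $i=(y-1)k+j$, and put $a_i=q_j\mathbf 1-e_y$. We will make the line $r=i$ test the sign of $\eta_y-q_j$. Inequalities between vectors are entrywise.

*Step 1: derivatives on the lines.* Let $\theta$ be the continuous function that is $0$ on $(-\infty,0.3]$, is $1$ on $[0.4,\infty)$, and is linear in between. Put $\theta^+_y(v)=\theta(v-y)$, $\theta^-_y(v)=\theta(y-v)$ and $N=4/\gamma$. For the index $i$ of $(y,j)$, define
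$$D_i=(1-\theta_y^+-\theta_y^-)\,a_i+\theta_y^-N^i(2a_i-s)-\theta_y^+N^{n+1-i}(2a_i+s).$$
Collecting terms gives
$$D_i(v)=\lambda_i(v)a_i+\omega_i(v)s(v)\tag{5}$$
with scalar functions $\lambda_i,\omega_i$, where $\lambda_i(v)=1$ for $|v-y|\le0.3$.

We check with (4) that $D_{i+1}-D_i$ is uniformly positive.

- If $i$ and $i+1$ belong to the same class, the difference is a convex combination of $(q_{j+1}-q_j)\mathbf 1$ and vectors whose entries are at least $N\gamma-3=1$.
- If they belong to $y$ and $y+1$ and $v\le y+\frac12$, then $D_{i+1}\ge4N^i\mathbf 1$ and $D_i\le3N^i\mathbf 1$.
- If they belong to $y$ and $y+1$ and $v\ge y+\frac12$, then $D_{i+1}\ge-3N^{n-i}\mathbf 1$ and $D_i\le-4N^{n-i}\mathbf 1$.

Now replace $\theta$ by its convolution with a narrow Gaussian. This is a uniformly small change, and $s$ is bounded. We obtain analytic functions satisfying (5), and a constant $\kappa>0$, such that
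$$D_{i+1}-D_i\ge\kappa\mathbf 1,\qquad\lambda_i(v)>0\ \text{ for }|v-y|\le0.3.$$

Let $\mathcal F$ be the set of bounded analytic functions of $v$ whose derivatives of each positive order are $O((1+|v|)^{-3})$. It is closed under sums, products and differentiation. It contains $\lambda_i$, $\omega_i$ and the entries of $s$ and $D_i$.

*Step 2: interpolation between the lines.* Choose $A\ge\kappa+\sup_{i,v}\|D_i(v)\|_\infty$, and set
$$P(v,r)=\sum_{i=1}^nD_i(v)\,(1-|r-i|)_++A\big[(r-n)_+-(1-r)_+\big]\mathbf 1.$$
Then $P(v,i)=D_i(v)$, and all slopes in $r$ lie in $[\kappa,2A]$. Let $P^\sigma$ be the convolution of $P$ in $r$ with a centered Gaussian of standard deviation $\sigma$. Define
$$H(v,r)=\int_0^rP^\sigma(v,t)\,dt=\beta_0(r)\mathbf 1+\sum_{i=1}^n\beta_i(r)D_i(v).$$
All $\beta_i$ are analytic. The function $\beta_0$ grows quadratically, while $\beta_i$ and $\beta_i'$ are bounded for $i\ge1$. Moreover,
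$$\partial_{rr}H\ge\kappa\mathbf 1,\qquad\|\partial_rH(v,i)-D_i(v)\|_\infty\le2A\sigma.$$

*Step 3: exact correction.* By Hermite interpolation, choose $\chi_i(r)$ to be a polynomial times $e^{-r^2}$ such that $\chi_i(l)=0$ and $\chi_i'(l)=\mathbb 1_{[i=l]}$ for $l=1,\dots,n$. Define
$$E_i(v)=D_i(v)-\partial_rH(v,i)+\varepsilon\,\omega_i(v)\,\partial_vH(v,i),$$
$$h(v,r)=H(v,r)+\sum_i\chi_i(r)E_i(v),\qquad\mathcal L(v,r;y)=\phi_y(v)+\varepsilon h_y(v,r).$$
On the line $r=i$, we have $\partial_vh=\partial_vH$. By (5), it follows that
$$\partial_rh=\lambda_ia_i+\omega_i(s+\varepsilon\,\partial_vh)$$
on that line. Taking the inner product with $\eta$ yields the exact identity
$$\partial_rW(v,i;\eta)=\varepsilon\big[\lambda_i(v)(q_j-\eta_y)+\omega_i(v)\,\partial_vW(v,i;\eta)\big].\tag{6}$$

*Step 4: convexity.* For fixed $\sigma$, we have $\|E_i(v)\|_\infty\le2A\sigma+O(\varepsilon)$ uniformly in $v$. The functions $\chi_i''$ are bounded and independent of $\sigma$. Choosing first $\sigma$ and then $\varepsilon$ small gives $\partial_{rr}h_y\ge\kappa/2$.

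Put $w(v)=(1+|v|)^{-3}$. The entries of $E_i$ belong to $\mathcal F$, with bounds uniform in $\varepsilon\le1$. Hence there are $B,\mu>0$, independent of $\varepsilon$, such that
$$|\partial_vh_y|,\ |\partial_{vv}h_y|,\ |\partial_{vr}h_y|\le Bw,\qquad\phi_y''\ge\mu w.$$
For $\varepsilon<\mu/B$, the Hessian of $\mathcal L(\cdot;y)$ has a positive upper-left entry and determinant at least
$$(\mu-\varepsilon B)\,w\,\varepsilon\kappa/2-\varepsilon^2B^2w^2.$$
Since $w\le1$, this is positive everywhere for small $\varepsilon$. The loss is also coercive, because $h_y-\beta_0$ is bounded. So it is analytic convex, and Lemma 14 applies for small $\varepsilon$.

*Step 5: calibration.* Fix $\eta\in\Lambda$ and a pair $(y,j)$ with index $i$. Suppose that the minimizer $(v^*,r^*)$ satisfies $|v^*-y|\le0.2$. Let $v_i$ minimize $W(\cdot,i;\eta)$. Lemma 14(a) gives $|v_i-v^*|\le0.1$, so $\lambda_i(v_i)>0$. By (6),
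$$\nabla W(v_i,i;\eta)=\big(0,\ \varepsilon\lambda_i(v_i)(q_j-\eta_y)\big).$$
If this gradient vanishes, then $r^*=i$. Otherwise, convexity makes its inner product with $(v^*-v_i,\ r^*-i)$ negative. In both cases,
$$\operatorname{sign}[r^*-i]=\operatorname{sign}[\eta_y-q_j].$$
Lemma 14(b), with $t_y=(y-1)k+j$, gives calibration at $1-q_j$. ∎

### B.4 Proof of Proposition 9

**Without analyticity.** Take $q_1=1-c_0$ in Appendix B.2. Let $b$ be a $C^\infty$ function equal to $1$ on $[-0.3,0.3]$ and to $0$ outside $(-0.5,0.5)$. Set
$$\mathcal L(v,r;y)=\phi_y(v)+\varepsilon\log\cosh\big(r-b(v-y)\big).$$
This loss is coercive. With $z=r-b(v-y)$, its second derivative in the direction $(\dot v,\dot r)$ is
$$(\phi_y''-\varepsilon b''\tanh z)\,\dot v^2+\varepsilon\,(\dot r-b'\dot v)^2\operatorname{sech}^2z.$$
Since $b''$ has compact support, this form is positive definite for small $\varepsilon$.

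If $|v^*-y|\le0.2$, then $r^*$ minimizes $\eta_y\log\cosh(r-1)+(1-\eta_y)\log\cosh r$. Thus $r^*=\tau(\eta_y)$ for a strictly increasing function $\tau$. Lemma 14(b), with $t_y=\tau(1-c)$, applies to every $c\le c_0$.

**Without minimizers.** Let $\mathcal L$ be the preceding loss and let $\zeta$ be a standard Gaussian vector in $\mathbb R^2$. Define
$$\tilde{\mathcal L}(u,t;y)=\mathbb E\,\mathcal L(u+e^{-t}\zeta;y).$$
This is analytic, being a Gaussian convolution of a function of linear growth. The function $\mathbb E\,\mathcal L(u+\sigma\zeta;y)$ is jointly convex in $(u,\sigma)$ and even in $\sigma$, so it is nondecreasing for $\sigma\ge0$. Substituting the convex function $\sigma=e^{-t}$ therefore preserves convexity.

Jensen's inequality gives $\tilde{\mathcal L}\ge\mathcal L$, and $\tilde{\mathcal L}\to\mathcal L$ as $t\to\infty$. The two pointwise risks thus have the same infimum, and the same links remain calibrated.

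**Without convexity.** Let $P_y(v)=\prod_{z\ne y}(v-z)^2$ and $p_y=P_y/\sum_zP_z$. Then $p:\mathbb R\to\Lambda$ is analytic and $p(y)=e_y$. Define
$$\mathcal L(v,r;y)=1+r^4-2r^2\big(2p_y(v)-1\big)\ge0.$$
With $M=\max_y\eta_y$, the pointwise risk is
$$W=1+r^4-2r^2(2M-1)+4r^2\big(M-p(v)^\top\eta\big).$$
The last term is nonnegative and vanishes when $v$ is a most likely class. So the minimum is attained, and every minimizing sequence satisfies $r^2\to(2M-1)_+$. If $M=\eta_y>1/2$, such a sequence also satisfies $p(v)\to e_y$. Hence the link that predicts $\arg\max_yp_y(v)$ when $r^2>1-2c$, and rejects otherwise, is calibrated at every $c<1/2$. ∎
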